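\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\AUC}{\mathrm{AUC}}
\newcommand{\AUPRC}{\mathrm{AUPRC}}
\newcommand{\BA}{\mathrm{BA}}
\newcommand{\F}{\mathrm F}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\aug}{\mathrm{aug}}
\newcommand{\raw}{\mathrm{raw}}
\newcommand{\syn}{\mathrm{syn}}
\newcommand{\Ta}{T_{\mathrm{app}}}
\newcommand{\Te}{T_{\mathrm{est}}}
\newcommand{\Ts}{T_{\mathrm{syn}}}

\title{A Short Proof of the Improvement Bounds for Synthetic Augmentation in Imbalanced Classification}
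\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synthetic minority samples can change the ranking learned by a misspecified score model. Ma, Lyu and Zhang bounded the resulting gain in AUROC, AUPRC, best-threshold balanced accuracy and best-threshold $\F_1$ score, with a separate chain of estimates for each metric. We obtain all four bounds from two observations. First, comparing threshold rules of equal mass shows that an $L^1$ error in the score shifts the ROC curve by at most a proportional amount. Second, under their severe-imbalance conditions the raw fitted score is constant. The proof dispenses with their margin and no-ties conditions and with their stability estimates. It also improves the AUPRC approximation exponent from $1/6$ to $1/2$, up to a logarithm. The original hypotheses, read literally, are mutually inconsistent. We do not use this fact: we work under weaker hypotheses and show by example that these allow a positive gain.
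\end{abstract}

\section{Introduction}

\paragraph*{Imbalanced Classification and Synthetic Augmentation.}
When one class is rare, it contributes little to the training loss. A common remedy is to generate more examples of it \citep{chawla2002smote}. This changes the class weights and also introduces a distributional error \citep{xia2026}. \citet{ma2026}, henceforth MLZ, study both effects on four score-based metrics. Their main result, stated as their Theorems~9 and~10, concerns misspecified models. For each metric $\cM$ and each level $A$ between the trivial and the optimal value, sufficiently severe imbalance implies, with high probability,
\[
\cM(\hat s_{\aug})-\cM(\hat s_{\raw})\ \ge\ \cM(\Lambda)-A-\{\text{approximation, estimation and synthetic errors}\}.
\]
Here $\Lambda$ is the likelihood-ratio score, and $\hat s_{\aug}$ and $\hat s_{\raw}$ are fitted with and without augmentation.

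Their proof, the only one we know, makes three arguments for each metric. The raw population minimizer is bounded through Wasserstein distances between score distributions. The reweighted population minimizer is handled by a margin argument or by an analysis of the optimal decision region. Stability estimates based on anti-concentration then transfer both bounds to the fitted scores.

\paragraph*{Regret Bounds for Score-Based Metrics.}
It is known that the $L^1$ error of a probability estimate controls its AUROC regret \citep{clemencon2008,clemencon2011,agarwal2014}. A different argument, through cost-sensitive classification, treats balanced accuracy and the $\F_1$ score \citep{kotlowski2017}. These results cover neither AUPRC nor the upper bound for the raw estimator. This suggests the following question:
\begin{quote}
{\it Can a single comparison of ROC curves replace the separate analyses of the four metrics?}
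\end{quote}
Two earlier ideas enter our answer. \citet{clemencon2007} parametrize ROC curves by the mass of the region predicted positive, and show that the Bayes score is optimal at each mass. Our Lemma~\ref{lem:shift} is a perturbed form of their argument. \citet{hajek2022} compare ROC curves in the L\'evy metric, of which we use a one-sided version.

\subsection{Our Contributions}

First, we give a short proof of the MLZ improvement bounds (Theorem~\ref{thm:main} and Corollary~\ref{cor:mlz}). The three errors are added in $L^1$ before any metric is evaluated, and one ROC comparison is applied directly to $\hat s_{\aug}$. This removes the stability estimates. One moment calculation shows that $\hat s_{\raw}$ is constant, which replaces the four upper bounds for the raw score.

Second, the proof gives more under fewer conditions. For AUPRC, up to logarithms, the approximation exponent improves from $1/6$ to $1/2$ and the estimation rate from $n^{-1/4}$ to $n^{-1/2}$. For AUROC the exponent improves from $1/3$ to $1/2$, the value found by \citet{agarwal2014}.

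Finally, we identify a conflict among the MLZ hypotheses (Remark~\ref{rem:conflict}) and check that our weaker hypotheses avoid it (Example~\ref{ex:consistent}).

\paragraph*{Organization.}
Section~\ref{sec:notation} sets up the problem and states the ROC comparison. Section~\ref{sec:well} bounds the error of the fitted scores and, as a by-product, recovers the MLZ bounds for well-specified models. Section~\ref{sec:mis} contains the main theorem, and Section~\ref{sec:discussion} discusses its scope. All proofs are in the supplementary materials.

\section{Notation and Problem Formulation}\label{sec:notation}

\paragraph*{Notation.}
The majority and minority classes have feature distributions $P_0$ and $P_1\ll P_0$, expectations $\bE_0$ and $\bE_1$, and priors $\pi_0\ge\pi_1>0$. The variables $X_0\sim P_0$ and $X_1\sim P_1$ are independent. Put
\[
\kappa=\frac{\pi_0}{\pi_1},\qquad L=\frac{dP_1}{dP_0},\qquad \Lambda=\frac{L}{1+L},\qquad K=\min\{\kappa,\|L\|_{L^\infty(P_0)}\}.
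\]
For $\alpha\in(0,1)$, let $Q_\alpha=(1-\alpha)P_0+\alpha P_1$ and $\eta_\alpha=\alpha L/(1-\alpha+\alpha L)$, so that $\eta_\alpha\,dQ_\alpha=\alpha\,dP_1$.

\paragraph*{Population Evaluation Metrics.}
A \emph{threshold test} of a score $s$ is a function $\phi=\mathbf 1\{s>\tau\}+\zeta\mathbf 1\{s=\tau\}$ with $\tau\in\mathbb R$ and $\zeta\in[0,1]$. The false-positive rate of $s$ at recall $r\in(0,1)$ is
\[
q_s(r)=\inf\{\bE_0\phi:\ \phi\text{ is a threshold test of }s,\ \bE_1\phi\ge r\}.
\]
With suprema taken over the threshold tests of $s$, the four metrics are
\begin{align*}
\AUC(s)&=\int_0^1\{1-q_s(r)\}\,dr, &
\AUPRC(s)&=\int_0^1\frac{r}{r+\kappa q_s(r)}\,dr,\\
\BA^*(s)&=\sup_\phi\frac{1+\bE_1\phi-\bE_0\phi}{2}, &
\F_1^*(s)&=\sup_\phi\frac{2\bE_1\phi}{1+\bE_1\phi+\kappa\bE_0\phi}.
\end{align*}
These agree with the MLZ definitions. The first equals $\bP\{s(X_1)>s(X_0)\}+\frac12\bP\{s(X_1)=s(X_0)\}$ \citep{bamber1975}. The second is their formula for continuously distributed scores and their convention for constant ones. In the last two, the objective is monotone in $\zeta$, and $\mathbf 1\{s>\tau\}=\lim_{t\downarrow\tau}\mathbf 1\{s\ge t\}$, so the rules $\mathbf 1\{s\ge\tau\}$ give the same suprema.

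The regret is $\Reg_{\cM}(s)=\cM(\Lambda)-\cM(s)$. A constant score has $q_s(r)=r$, and its four metric values are $1/2$, $\pi_1$, $1/2$ and $b_\pi=2\pi_1/(1+\pi_1)$.

\paragraph*{Likelihood-Ratio Benchmark.}
For $a,b\ge0$, say that $s$ \emph{matches $s'$ up to $(a,b)$} if for every threshold test $\psi$ of $s'$ there is a threshold test $\phi$ of $s$ with
\begin{equation}\label{eq:match}
\bE_1\phi\ge\bE_1\psi-a,\qquad \bE_0\phi\le\bE_0\psi+b.
\end{equation}

\begin{lemma}[From Score Error to ROC Shift]\label{lem:shift}
If $s$ takes values in $[0,1]$ and $\bE_{Q_\alpha}|s-\eta_\alpha|\le e$, then $s$ matches $\Lambda$ up to $\bigl(e/\alpha,\ e/(1-\alpha)\bigr)$.
\end{lemma}

\begin{lemma}[From ROC Shift to Metric Regret]\label{lem:metric}
Let $\omega(h)=\int_0^1\min\{1,h/r\}\,dr$. If $s$ matches $\Lambda$ up to $(a,b)$, then
\begin{align*}
\Reg_{\AUC}(s)&\le a+b, & \Reg_{\AUPRC}(s)&\le\omega(a+\kappa b),\\
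\Reg_{\BA^*}(s)&\le (a+b)/2, & \Reg_{\F_1^*}(s)&\le 2(a+Kb).
\end{align*}
\end{lemma}

Both lemmas allow ties. Note that $\omega(h)=h\{1+\log(1/h)\}$ for $0<h\le1$. Also $\omega(h)\le2\sqrt h$ for all $h\ge 0$, because $\min\{1,t\}\le\sqrt t$.

\paragraph*{Learning Objectives with Synthetic Minority Augmentation.}
The raw training set has $n_0$ points from $P_0$ with label $0$ and $n_1$ points from $P_1$ with label $1$. The augmented set adds $\tilde n$ points from $P_{\syn}$ with label $1$. As in MLZ, all points are independent and all minimizers are assumed to exist. From now on,
\[
n=n_0+n_1,\qquad N=n+\tilde n,\qquad \alpha=\frac{n_1+\tilde n}{N},\qquad w=\frac{\tilde n}{N}=\alpha-(1-\alpha)\frac{n_1}{n_0}.
\]
The score class is $\mathcal S=\{s_\theta:\theta\in\Theta\}$ with $\Theta\subseteq\mathbb R^d$, and $\ell(\theta;x,y)=\ell(s_\theta(x),y)$. Let $\hat\cR_{\raw},\hat\cR_{\aug}$ be the average losses on the two training sets, and let $\cR_{\raw},\cR_{\aug}$ be their expectations. The ideal augmented risk is
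\[
\cR_\alpha(s)=(1-\alpha)\bE_0\ell(s(X),0)+\alpha\bE_1\ell(s(X),1).
\]
The minimizers of these five risks over $\Theta$ are $\hat\theta_{\raw},\hat\theta_{\aug},\theta^*_{\raw},\theta^*_{\aug},\theta^*_\alpha$, with scores $\hat s_{\raw},\hat s_{\aug},s^*_{\raw},s^*_{\aug},s^*_\alpha$. The approximation error is $\epsilon_\alpha=\cR_\alpha(s^*_\alpha)-\cR_\alpha(\eta_\alpha)$.

\section{Synthetic Augmentation under Well-Specified Models}\label{sec:well}

The following conditions are used in both regimes. They are implied by Assumption~3(b)--(g) of MLZ.

\begin{assumption}[Regularity Conditions for Parametric ERM]\label{ass:erm}
The set $\Theta$ is convex, and each map $\theta\mapsto\ell(\theta;x,y)$ is convex and twice continuously differentiable. The following hold with positive constants $L_s,r_0,\lambda,B,B_H,L_g,L_\alpha,\mu$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \textbf{Scores.} $\sup_x|s_\theta(x)-s_{\theta'}(x)|\le L_s\|\theta-\theta'\|$ for all $\theta,\theta'\in\Theta$.
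\item \textbf{Local regularity.} Let $\cR$ be $\cR_{\raw}$ or $\cR_{\aug}$, with minimizer $\theta^*$. The closed ball of radius $r_0$ about $\theta^*$ lies in the interior of $\Theta$, and $\nabla^2\cR(\theta^*)\succeq\lambda I$. Each labelled point $Z$ of the corresponding training set satisfies, almost surely,
\begin{gather*}
\|\nabla\ell(\theta^*;Z)\|_\infty\le B,\qquad
\|\nabla^2\ell(\theta^*;Z)-\bE\nabla^2\ell(\theta^*;Z)\|_{\rm op}\le B_H,\\
\|\nabla^2\ell(\theta;Z)-\nabla^2\ell(\theta^*;Z)\|_{\rm op}\le\lambda/4\quad\text{for all $\theta$ in the ball}.
\end{gather*}
\item \textbf{Synthetic error.} The Wasserstein distance $W_1(P_{\syn},P_1)$ is at most $\epsilon_{\syn}$, and $x\mapsto\nabla\ell(\theta^*_{\aug};x,1)$ is $L_g$-Lipschitz.
\item \textbf{Curvature of the ideal risk.} With $v=\theta^*_{\aug}-\theta^*_\alpha$,
\[
L_\alpha\|v\|^2\le\cR_\alpha(\theta^*_{\aug})-\cR_\alpha(\theta^*_\alpha)\le v^\top\nabla\cR_\alpha(\theta^*_{\aug})-\frac\mu2\|v\|^2.
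\]
\end{enumerate}
\end{assumption}

Fix $\delta\in(0,1)$ and define
\[
\gamma_k=\sqrt{\frac{2d\log(8/\delta)}{k}},\qquad
\rho_{\raw}=\frac{8L_sB}{\lambda}\gamma_n,\qquad
\rho_{\aug}=\frac{8L_sB}{\lambda}\gamma_N+\frac{L_sL_g\,w\,\epsilon_{\syn}}{\sqrt{2\mu L_\alpha}}.
\]
Let $\bar\gamma=\lambda\min\{1/(4B_H),\,r_0/(16B)\}$.

\begin{lemma}[Error of the Fitted Scores]\label{lem:erm}
Under Assumption~\ref{ass:erm}, if $\gamma_n\le\bar\gamma$, then with probability at least $1-\delta$,
\[
\|\hat\theta_{\raw}-\theta^*_{\raw}\|\le r_0,\qquad
\|\hat s_{\raw}-s^*_{\raw}\|_\infty\le\rho_{\raw},\qquad
\|\hat s_{\aug}-s^*_\alpha\|_\infty\le\rho_{\aug}.
\]
\end{lemma}

Lemma~\ref{lem:erm} has the content of the two parameter lemmas in the MLZ supplement. We reprove it by the standard convexity argument \citep{hjort1993}. It quickly gives their Theorems~3--6, which we record although the main theorem does not use them.

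\begin{theorem}[Regrets in Well-Specified ERM]\label{thm:well}
Let Assumption~\ref{ass:erm} hold, let $\gamma_n\le\bar\gamma$, and let $(\hat s,s^*,\rho)$ be either $(\hat s_{\raw},s^*_{\raw},\rho_{\raw})$ or $(\hat s_{\aug},s^*_\alpha,\rho_{\aug})$. Suppose that $s^*$ is a strictly increasing function of $\Lambda$. Then the following hold with probability at least $1-\delta$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\bP\{|s^*(X_1)-s^*(X_0)|\le t\}\le Ct$ for all $t>0$, then $\Reg_{\AUC}(\hat s)\le2C\rho$ and $\Reg_{\AUPRC}(\hat s)\le2\sqrt{2C\kappa\rho}$.
\item If $P_y(|s^*-\tau|\le t)\le Ct$ for all $y$, $\tau$ and $t>0$, then $\Reg_{\BA^*}(\hat s)\le C\rho$ and $\Reg_{\F_1^*}(\hat s)\le2C\rho/\pi_1$.
\end{enumerate}
\end{theorem}

MLZ assume these anti-concentration bounds for $t\le t_0$. Replacing $C$ by $\max\{C,1/t_0\}$, as they do, extends them to all $t$.

\section{Synthetic Augmentation under Misspecified Models}\label{sec:mis}

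\begin{assumption}[Loss and Score Class]\label{ass:mis}
Scores take values in $[0,1]$, and the following hold with positive constants $m_\ell,m_0,B_s$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \textbf{Calibration.} The function $C_\eta(u)=\eta\ell(u,1)+(1-\eta)\ell(u,0)$ satisfies $C_\eta(u)-C_\eta(\eta)\ge m_\ell(u-\eta)^2$ for $u,\eta\in[0,1]$.
\item \textbf{Class risks.} The zero score lies in $\mathcal S$, we have $\ell(u,0)-\ell(0,0)\ge m_0u^2$ on $[0,1]$, and
\[
D_1=\sup_{s,s'\in\mathcal S}\bigl|\bE_1\ell(s(X),1)-\bE_1\ell(s'(X),1)\bigr|<\infty.
\]
\item \textbf{Scores near the raw minimizer.} If $\|\theta-\theta^*_{\raw}\|\le r_0$, then $s_\theta$ is constant or has a $B_s$-Lipschitz distribution function under $P_0$.
\end{enumerate}
\end{assumption}

This is implied by Assumption~6 of MLZ. They state (b) with a minimizer $u_0$ of $\ell(\cdot,0)$, but (a) with $\eta=0$ forces $u_0=0$. They impose (c) on the whole class. They also assume a margin condition and a bounded likelihood ratio, neither of which is needed for the next result.

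\begin{theorem}[Improvement under Misspecification]\label{thm:main}
Let Assumptions~\ref{ass:erm} and~\ref{ass:mis} hold, and suppose that
\begin{equation}\label{eq:imbalance}
\frac{n_1}{n_0}D_1<\frac{m_0}{16B_s^2}.
\end{equation}
Let $n$ be large enough that $\gamma_n\le\gamma^\circ:=\min\{\bar\gamma,\ \lambda/(32BL_sB_s)\}$, and put
\[
\Delta=\frac{\min\{1,\sqrt{\epsilon_\alpha/m_\ell}\}+\rho_{\aug}}{\alpha(1-\alpha)}.
\]
Then, with probability at least $1-\delta$, the following hold simultaneously:
\begin{align*}
\AUC(\hat s_{\aug})-\AUC(\hat s_{\raw})&\ge\AUC(\Lambda)-\tfrac12-\Delta,\\
\AUPRC(\hat s_{\aug})-\AUPRC(\hat s_{\raw})&\ge\AUPRC(\Lambda)-\pi_1-\omega(\kappa\Delta),\\
\BA^*(\hat s_{\aug})-\BA^*(\hat s_{\raw})&\ge\BA^*(\Lambda)-\tfrac12-\Delta/2,\\
\F_1^*(\hat s_{\aug})-\F_1^*(\hat s_{\raw})&\ge\F_1^*(\Lambda)-b_\pi-2(1-\alpha+\alpha K)\Delta.
\end{align*}
\end{theorem}

The level $A$ has been replaced by the trivial value of each metric, and one imbalance condition serves all four. To state the MLZ form, suppose $L\le B_{\rm LR}$ almost surely, put $G=1-\alpha+\alpha B_{\rm LR}$, and abbreviate
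\[
\Ta=\frac{\epsilon_\alpha}{m_\ell},\qquad
\Te=\frac{cL_s}{\lambda}\sqrt{\frac{B^2d\log(14d/\delta)}{n}},\qquad
\Ts=\frac{L_sL_g\,w\,\epsilon_{\syn}}{\sqrt{2\mu L_\alpha}}.
\]

\begin{corollary}[Theorems 9 and 10 of MLZ]\label{cor:mlz}
Let Assumptions~\ref{ass:erm} and~\ref{ass:mis} hold, with $L\le B_{\rm LR}$. Choose a row of the table below and a level $A\in(b_{\cM},\cM(\Lambda))$, and suppose that
\begin{equation}\label{eq:mlz}
\frac{n_1}{n_0}D_1<m_0\left(\frac{\xi_{\cM}}{B_s(1+\sqrt{B_{\rm LR}})}\right)^2.
\end{equation}
Then there are constants $C,c>0$ such that, with probability at least $1-\delta$,
\[
\cM(\hat s_{\aug})-\cM(\hat s_{\raw})\ge\cM(\Lambda)-A-\mathrm{Err}_{\cM}.
\]
\[
\renewcommand{\arraystretch}{2}
\begin{array}{c|c|c|l}
\cM&b_{\cM}&\xi_{\cM}&\mathrm{Err}_{\cM}\\\hline
\AUC&1/2&A-1/2&C\Ta^{1/3}+C\Te+C\Ts\\
\AUPRC&\pi_1&\dfrac{(A-\pi_1)^2}{4\kappa B_{\rm LR}}&C\sqrt\kappa\,\Ta^{1/6}+\sqrt{C\kappa\Te}+2^{1/4}\sqrt{C\kappa\Ts}\\
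\BA^*&1/2&(A-1/2)^2&\dfrac{G\sqrt{\Ta}}{2\alpha(1-\alpha)^{3/2}}+C\Te+C\Ts\\
\F_1^*&b_\pi&\dfrac{(A-b_\pi)^2}{16}&\dfrac{2G^2\sqrt{\Ta}}{\alpha(1-\alpha)^{3/2}}+\dfrac{C\Te+4C\Ts}{\pi_1}
\end{array}
\]
One may take $C=4/\{\alpha(1-\alpha)\}$. One may take $c=8\sqrt2$ when $\gamma_n\le\gamma^\circ$, and otherwise a value depending only on $B,B_H,r_0,L_s,B_s$.
\end{corollary}

MLZ choose $\tilde n$ so that $\alpha$ equals a minimizer $\alpha^*$ of $\epsilon_\alpha$, whereas the corollary holds for every $\tilde n$. The constant $C$ in the proof of their Theorem~9 also depends on this weight. In their Theorem~10 it is instead an anti-concentration constant, and our proof recovers that choice too.

\begin{remark}[The Original Hypotheses Conflict]\label{rem:conflict}
Suppose that Assumption~\ref{ass:mis}(c) is imposed on all of $\Theta$, as in MLZ. The oscillation $\sup s_\theta-\inf s_\theta$ is then either $0$ or at least $1/B_s$. It is continuous in $\theta$ by Assumption~\ref{ass:erm}(a), and it vanishes at the zero score. Since $\Theta$ is convex, every score is constant. But a constant score violates the anti-concentration conditions in their Theorems~9 and~10. Read literally, those theorems therefore hold vacuously. None of our proofs uses this observation.
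\end{remark}

The hypotheses of Theorem~\ref{thm:main} do not have this defect.

\begin{example}[Consistent Hypotheses and a Positive Gain]\label{ex:consistent}
On $[-1,1]$, let
\[
s_\theta(x)=\theta+\tfrac16(\theta-\tfrac14)_+^3\,x,\qquad \theta\in[0,\tfrac34],\qquad \ell(u,y)=(u-y)^2.
\]
Let $P_1$ and $P_0$ have Lebesgue densities $s_{1/2}$ and $1-s_{1/2}$. Take $P_{\syn}=P_1$, $n_0=19n_1$ and $\tilde n=18n_1$. For large $n$, Theorem~\ref{thm:main} applies and gives an AUROC gain of at least $1/576-O(\gamma_n)$.
\end{example}

\section{Discussion}\label{sec:discussion}

The two halves of Theorem~\ref{thm:main} differ in scope. The bound for $\hat s_{\aug}$ uses only calibration and Assumption~\ref{ass:erm}, and it holds at any level of imbalance. The bound for $\hat s_{\raw}$ rests on Assumption~\ref{ass:mis}(c), which is restrictive even in its local form. Severe imbalance makes the raw score small, but rescaling a score changes none of the metrics. It is condition (c) that makes a small score uninformative. Example~\ref{ex:consistent} is meant only to establish consistency, and for models such as logistic regression the raw ranking has to be analyzed separately. We have not revisited the minimax lower bounds of MLZ, which play no part in their improvement bounds.

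\begin{thebibliography}{99}

\bibitem[Agarwal(2014)]{agarwal2014}
S.~Agarwal. Surrogate regret bounds for bipartite ranking via strongly proper losses. \emph{Journal of Machine Learning Research}, 15:1653--1674, 2014.

\bibitem[Bamber(1975)]{bamber1975}
D.~Bamber. The area above the ordinal dominance graph and the area below the receiver operating characteristic graph. \emph{Journal of Mathematical Psychology}, 12:387--415, 1975.

\bibitem[Chawla et~al.(2002)]{chawla2002smote}
N.~V. Chawla, K.~W. Bowyer, L.~O. Hall, and W.~P. Kegelmeyer. SMOTE: Synthetic minority over-sampling technique. \emph{Journal of Artificial Intelligence Research}, 16:321--357, 2002.

\bibitem[Cl\'emen\c{c}on et~al.(2008)]{clemencon2008}
S.~Cl\'emen\c{c}on, G.~Lugosi, and N.~Vayatis. Ranking and empirical minimization of $U$-statistics. \emph{Annals of Statistics}, 36:844--874, 2008.

\bibitem[Cl\'emen\c{c}on and Robbiano(2011)]{clemencon2011}
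S.~Cl\'emen\c{c}on and S.~Robbiano. Minimax learning rates for bipartite ranking and plug-in rules. In \emph{International Conference on Machine Learning}, 2011.

\bibitem[Cl\'emen\c{c}on and Vayatis(2007)]{clemencon2007}
S.~Cl\'emen\c{c}on and N.~Vayatis. Ranking the best instances. \emph{Journal of Machine Learning Research}, 8:2671--2699, 2007. arXiv:math/0611133.

\bibitem[Hajek and Kang(2022)]{hajek2022}
B.~Hajek and X.~Kang. Maximum likelihood estimation of optimal receiver operating characteristic curves from likelihood ratio observations. arXiv:2202.01956, 2022.

\bibitem[Hjort and Pollard(1993)]{hjort1993}
N.~L. Hjort and D.~Pollard. Asymptotics for minimisers of convex processes. Technical report, 1993. arXiv:1107.3806.

\bibitem[Kot{\l}owski and Dembczy\'nski(2017)]{kotlowski2017}
W.~Kot{\l}owski and K.~Dembczy\'nski. Surrogate regret bounds for generalized classification performance metrics. \emph{Machine Learning}, 106:549--572, 2017. arXiv:1504.07272.

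\bibitem[Ma et~al.(2026)]{ma2026}
Z.~Ma, P.~Lyu, and A.~R. Zhang. When does synthetic data augmentation improve score-based imbalanced classification? arXiv:2606.26053, 2026.

\bibitem[Pinelis(1994)]{pinelis1994}
I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22:1679--1706, 1994.

\bibitem[Xia and Klusowski(2026)]{xia2026}
E.~Xia and J.~M. Klusowski. Classification imbalance as transfer learning. arXiv:2601.10630, 2026.

\end{thebibliography}

\clearpage
\begin{center}
{\Large\bfseries Supplementary Materials}
\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

Theorem~\ref{thm:main} depends only on Lemmas~\ref{lem:shift}--\ref{lem:erm}, which are proved in Section~\ref{sec:lemmas}. No result of MLZ is used.

\section{Proofs of Theorems}

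\begin{proof}[Proof of Theorem~\ref{thm:well}]
This is a condensed form of the MLZ perturbation argument. Work on the event of Lemma~\ref{lem:erm}, and note that $s^*$ and $\Lambda$ order the points in the same way.

(i) The scores $\hat s$ and $s^*$ order $X_1,X_0$ in the same way unless $|s^*(X_1)-s^*(X_0)|\le2\rho$. This gives the AUROC bound. By the Neyman--Pearson lemma, likelihood-ratio tests minimize the false-positive rate at each recall. Hence $f=q_{\hat s}-q_\Lambda\ge0$, and $\int_0^1f=\Reg_{\AUC}(\hat s)\le2C\rho$. The precisions at recall $r$ differ by at most $\min\{1,\kappa f(r)/r\}$, whose integral is at most $t+2C\kappa\rho/t$ for any $t>0$. Take $t=\sqrt{2C\kappa\rho}$.

(ii) The threshold tests of $\hat s$ and $s^*$ with the same $(\tau,\zeta)$ agree outside $\{|s^*-\tau|\le\rho\}$. So $\hat s$ matches $s^*$ up to $(C\rho,C\rho)$. Apply Lemma~\ref{lem:metric}, whose proof is valid with $s^*$ in place of $\Lambda$, and use $1+K\le1/\pi_1$.
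\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:erm}.

\medskip
\noindent\textbf{The raw score is constant.}
Since $\cR_{\raw}(s^*_{\raw})$ is at most the risk of the zero score, Assumption~\ref{ass:mis}(b) gives
\[
n_0m_0\,\bE_0\bigl[(s^*_{\raw})^2\bigr]\le n_0\,\bE_0\bigl[\ell(s^*_{\raw},0)-\ell(0,0)\bigr]\le n_1D_1.
\]
By \eqref{eq:imbalance} and Cauchy--Schwarz, $\bE_0s^*_{\raw}<1/(4B_s)$. Also $\rho_{\raw}\le1/(4B_s)$ because $\gamma_n\le\gamma^\circ$. Hence $\bE_0\hat s_{\raw}<1/(2B_s)$. On the other hand, any score $s\ge0$ with a $B_s$-Lipschitz distribution function under $P_0$ satisfies
\[
\bE_0s=\int_0^\infty P_0(s>t)\,dt\ge\int_0^{1/B_s}(1-B_st)\,dt=\frac1{2B_s}.
\]
By Assumption~\ref{ass:mis}(c), $\hat s_{\raw}$ is therefore constant. Its metric values are $1/2$, $\pi_1$, $1/2$ and $b_\pi$.

\medskip
\noindent\textbf{The augmented score is nearly optimal.}
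Apply Assumption~\ref{ass:mis}(a) with $u=s^*_\alpha(x)$ and $\eta=\eta_\alpha(x)$, and integrate against $Q_\alpha$. This gives $m_\ell\,\bE_{Q_\alpha}(s^*_\alpha-\eta_\alpha)^2\le\epsilon_\alpha$. Since also $|s^*_\alpha-\eta_\alpha|\le1$,
\[
\bE_{Q_\alpha}|\hat s_{\aug}-\eta_\alpha|\le\min\{1,\sqrt{\epsilon_\alpha/m_\ell}\}+\rho_{\aug}=\alpha(1-\alpha)\Delta.
\]
By Lemma~\ref{lem:shift}, $\hat s_{\aug}$ matches $\Lambda$ up to $((1-\alpha)\Delta,\alpha\Delta)$. By Lemma~\ref{lem:metric} and $\kappa\ge1$, its four regrets are at most $\Delta$, $\omega(\kappa\Delta)$, $\Delta/2$ and $2(1-\alpha+\alpha K)\Delta$. Subtracting the metric values of $\hat s_{\raw}$ proves the theorem.
\end{proof}

\section{Proofs of Examples and Corollaries}

\begin{proof}[Proof of Example~\ref{ex:consistent}]
Put $f(\theta)=(\theta-1/4)_+^3/6$. On $\Theta$ we have $0\le f\le1/48$, $0\le f'\le1/8$ and $0\le f''\le1/2$. As $f$ vanishes on $[0,1/4]$, all scores lie in $[0,1]$. Moreover,
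\[
\partial_\theta^2\ell=2(1+f'x)^2+2(s_\theta-y)f''x\ge2(7/8)^2-1>1/2.
\]
Both $\partial_\theta\ell$ and $\partial^2_\theta\ell$ are bounded and Lipschitz in $(\theta,x)$.

We have $\alpha=1/2$ and $\eta_\alpha=\Lambda=s_{1/2}$, so $\theta^*_{\aug}=\theta^*_\alpha=1/2$ and $\epsilon_\alpha=0$. On $[0,1/4]$, the convex function $\cR_{\raw}$ equals $\{19\theta^2+(1-\theta)^2\}/20$, so $\theta^*_{\raw}=1/20$. Thus Assumption~\ref{ass:erm} holds with $\lambda=\mu=1/2$, $L_\alpha=1/4$, $\epsilon_{\syn}=0$ and a small $r_0<1/20$.

All scores with $|\theta-\theta^*_{\raw}|\le r_0$ are constant. Hence Assumption~\ref{ass:mis} holds with $m_\ell=m_0=B_s=1$ and $D_1\le1$, and \eqref{eq:imbalance} follows from $1/19<1/16$. Finally, $\Lambda(x)=1/2+kx$ with $k=1/384$, so
\[
\AUC(\Lambda)=\int_{-1}^1\Bigl(\frac12+kx\Bigr)\int_{-1}^x\Bigl(\frac12-kt\Bigr)\,dt\,dx=\frac12+\frac{2k}{3}=\frac12+\frac1{576}.\qedhere
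\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mlz}]
In every row $\xi_{\cM}\le1/2$, and $B_{\rm LR}\ge\bE_0L=1$. Hence \eqref{eq:mlz} implies \eqref{eq:imbalance}. Let $C=4/\{\alpha(1-\alpha)\}$.

Suppose $\gamma_n\le\gamma^\circ$. With $c\ge8\sqrt2$ we have $\rho_{\aug}\le\Te+\Ts$, so
\[
\Delta\le\frac C4\Bigl(\min\{1,\sqrt{\Ta}\}+\Te+\Ts\Bigr).
\]
Insert this in Theorem~\ref{thm:main} and use $b_{\cM}<A$. The first two rows follow from $\min\{1,\sqrt t\}\le t^{1/3}$, the bound $\omega(h)\le2\sqrt h$, and subadditivity of the square root. The last two follow from $G\ge1$ and $1-\alpha+\alpha K\le\min\{G,1/\pi_1\}$.

Suppose $\gamma_n>\gamma^\circ$. With $c\ge2\sqrt2\,\lambda/(L_sB\gamma^\circ)$ we have $\Te\ge2$. Then $\mathrm{Err}_{\cM}\ge2$, and the claim is trivial because all metrics lie in $[0,1]$.

This proves the corollary. If $s^*_\alpha$ also satisfies the anti-concentration bound of Theorem~\ref{thm:well}(ii), then the constant $C$ of that bound may be used in the last two rows. Indeed, tests with equal thresholds show that $\hat s_{\aug}$ matches $s^*_\alpha$ up to $(C\rho_{\aug},C\rho_{\aug})$. By Lemma~\ref{lem:shift}, $s^*_\alpha$ matches $\Lambda$ up to $(\sqrt{\Ta}/\alpha,\sqrt{\Ta}/(1-\alpha))$. Add the two shifts and apply Lemma~\ref{lem:metric}.
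\end{proof}

\section{Proofs of Lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
Let $\psi$ be a threshold test of $\Lambda$. Choose a threshold test $\phi$ of $s$ with the same mass, $\bE_{Q_\alpha}\phi=\bE_{Q_\alpha}\psi$, by taking $\tau$ to be a quantile of $s$ and adjusting $\zeta$. Since $0\le\psi\le1$, we have $(s-\tau)(\psi-\phi)\le0$ pointwise. Therefore
\begin{align*}
(1-\alpha)\bE_0(\phi-\psi)=\alpha\bE_1(\psi-\phi)
&=\bE_{Q_\alpha}\bigl[(\eta_\alpha-\tau)(\psi-\phi)\bigr]\\
&\le\bE_{Q_\alpha}\bigl[(\eta_\alpha-s)(\psi-\phi)\bigr]\le e,
\end{align*}
where both equalities use the equality of masses. This is \eqref{eq:match}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:metric}]
The bound for $\BA^*$ is immediate from \eqref{eq:match}. For the two ratio metrics we use, for $r\ge0$ and $D>0$,
\begin{equation}\label{eq:ratio}
\frac rD-\frac{r-a}{D+\kappa b}=\frac{aD+\kappa br}{D(D+\kappa b)}\le\frac aD+\frac{\kappa r}{D^2}\,b.
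\end{equation}

\noindent\textbf{AUROC and AUPRC.}
Both bounds are trivial if $a\ge1$. Otherwise, \eqref{eq:match} gives $q_s(r-a)\le q_\Lambda(r)+b$ for $a<r<1$. Shifting the variable of integration by $a$, we obtain
\[
\AUC(s)\ge\int_a^1\{1-q_\Lambda(r)-b\}\,dr,\qquad
\AUPRC(s)\ge\int_a^1\frac{r-a}{r+\kappa q_\Lambda(r)+\kappa b}\,dr.
\]
The first integral is at least $\AUC(\Lambda)-a-b$. In the second, apply \eqref{eq:ratio} with $D=r+\kappa q_\Lambda(r)\ge r$. The integrand falls short of the precision $r/D$ of $\Lambda$ by at most $\min\{1,(a+\kappa b)/r\}$. On the omitted interval $(0,a]$ this minimum equals $1$, so it bounds the loss there too. Integrating gives $\omega(a+\kappa b)$.

\medskip
\noindent\textbf{$\F_1$ score.}
Take $\psi,\phi$ as in \eqref{eq:match}, and put $r=\bE_1\psi$, $q=\bE_0\psi$ and $D=1+r+\kappa q$. The $\F_1$ score of $\psi$ is $2r/D$. That of $\phi$ is at least $2(r-a)/(D+\kappa b)$, because the $\F_1$ score is nonnegative, increases with recall and decreases with the false-positive rate. Now $r\le1\le D$ gives $\kappa r/D^2\le\kappa$. Likewise $r\le\|L\|_\infty q$ and $\kappa q\le D$ give $\kappa r/D^2\le\|L\|_\infty$. By \eqref{eq:ratio}, the loss is at most $2(a+Kb)$. Take the supremum over $\psi$.
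\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:erm}]
We use Hoeffding's inequality in Euclidean space \citep[Theorem~3.5]{pinelis1994}: if $V_1,\dots,V_k$ are independent centered vectors with $\|V_i\|\le H$ almost surely, then $\bP\{\|k^{-1}\sum_iV_i\|\ge t\}\le2\exp\{-kt^2/(2H^2)\}$.

\medskip
\noindent\textbf{Estimation error.}
Consider either training set, of size $k\in\{n,N\}$, and drop the subscripts. The bounds in Assumption~\ref{ass:erm}(b) justify differentiation under the expectation, so $\bE\nabla\hat\cR(\theta^*)=0$. The centered gradients at $\theta^*$ have norm at most $2B\sqrt d$, and the centered Hessians have Frobenius norm at most $B_H\sqrt d$. Hence, with probability at least $1-\delta/2$,
\[
\|\nabla\hat\cR(\theta^*)\|\le2B\gamma_k,\qquad
\|\nabla^2\hat\cR(\theta^*)-\nabla^2\cR(\theta^*)\|_{\rm op}\le B_H\gamma_k\le\lambda/4.
\]
Then $\nabla^2\hat\cR\succeq(\lambda/2)I$ on the ball of radius $r_0$ about $\theta^*$, and Taylor's theorem gives
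\[
\hat\cR(\theta^*+u)-\hat\cR(\theta^*)\ge\frac\lambda4\|u\|^2-2B\gamma_k\|u\|>0
\qquad\text{for }\ \frac{8B\gamma_k}{\lambda}<\|u\|\le r_0.
\]
This shell is nonempty because $\gamma_k\le\bar\gamma$. By convexity, $\hat\cR\le\hat\cR(\theta^*)$ on the segment from $\theta^*$ to $\hat\theta$, so the segment cannot reach the shell. Thus $\|\hat\theta-\theta^*\|\le8B\gamma_k/\lambda\le r_0$.

\medskip
\noindent\textbf{Synthetic error.}
Let $v=\theta^*_{\aug}-\theta^*_\alpha$. We have $\nabla\cR_{\aug}(\theta^*_{\aug})=0$ and $\cR_\alpha-\cR_{\aug}=w(\bE_1-\bE_{P_{\syn}})\ell(\,\cdot\,;X,1)$. Assumption~\ref{ass:erm}(d), followed by (c), gives
\[
\Bigl(L_\alpha+\frac\mu2\Bigr)\|v\|^2\le v^\top\nabla\cR_\alpha(\theta^*_{\aug})
=w(\bE_1-\bE_{P_{\syn}})\bigl[v^\top\nabla\ell(\theta^*_{\aug};X,1)\bigr]\le wL_g\epsilon_{\syn}\|v\|.
\]
Since $L_\alpha+\mu/2\ge\sqrt{2\mu L_\alpha}$, it follows that $\|v\|\le wL_g\epsilon_{\syn}/\sqrt{2\mu L_\alpha}$. A union bound over the two training sets and Assumption~\ref{ass:erm}(a) complete the proof.
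\end{proof}

\end{document}
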